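# Decidability and Complexity of Robustness for Register Automata with Linear Guards

Claude

*Autonomous unpublished manuscript*

**Abstract.** Register automata classify numeric sequences by comparing each input with a few stored values. Hong et al. gave an exact robustness checker for deterministic register automata with order comparisons. It covers distances such as dynamic time warping (DTW), whose balls contain arbitrarily long sequences. They left linear-arithmetic guards as future work. We determine how far exact checking extends to such guards, for scalar rational sequences and registers that only copy values.

Every signature, that is, every finite set of linear forms and constants, assigns to each sequence $v$ a *critical radius* $\rho(v)$, computable by linear programming. With the automaton as input, DTW robustness at $v$ with radius $\delta$ is decidable if and only if $\delta\le\rho(v)$. Taken over all signatures, sequences and radii, the decidable side is coNEXP-complete.

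We also classify the polynomial-time cases for Hamming, Manhattan and edit distance, with a fixed signature, a fixed number of registers and a polynomially bounded radius. Checking is polynomial if the forms have at most two variables and are all additive, or all multiplicative about one point. For every other signature it is coNP-complete for some fixed automaton. The same dichotomy holds for DTW with two-variable forms, on inputs that keep an inverse-polynomial distance from finitely many exceptional values.

## 1 Introduction

A register automaton reads a sequence of data values, keeps a few of them, and compares later inputs with those it has kept [2, 3]. Hong et al. [1] proposed deterministic register automata (DRAs) as interpretable models of time-series classifiers, because such models can be verified exactly. The property they verify is *local robustness*: every sequence at distance less than $\delta$ from a given sequence $v$ should receive the label of $v$. For a fixed number of registers, they decide this in polynomial time. Their checker also handles dynamic time warping (DTW), under which a counterexample may be arbitrarily longer than $v$.

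The guards in [1] test only order and equality. They can say that a price has risen, but not by how much. Many of the trading rules that motivate the model need arithmetic [13], and [1] names linear guards as a direction for future work.

**Example 1.** Each of the following tests is the sign of a linear form.

- *Percentage move*, $20x_1-21x_2$: a price is more than 5% above an earlier one.
- *Crossover*, $2x_1-x_2-x_3$: a price is above the average of two earlier ones.
- *Envelope*, $40x_1-21x_2-21x_3$: a price is more than 5% above that average.

Each of these forms lets registers simulate counters, so emptiness becomes undecidable [4]. Robustness, however, concerns only one ball. For distances that bound the length of a counterexample, it is clearly decidable. For DTW the answer is not obvious, since the adversary has a limited budget but an unlimited number of steps.

The three forms turn out to behave differently. Automata built from percentage moves can be verified at every radius, provided $v$ does not contain $0$. For automata built from crossovers, verification is undecidable at every sequence and every positive radius. Automata built from envelopes can be verified at the sequence $100,\dots,100$ exactly up to radius $200/21$. All three statements are instances of one theorem.

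**Contributions.** We consider scalar rational letters, assignments that copy values, and DTW with absolute differences and no warping window.

- **The exact decidability frontier.** For every signature and sequence $v$, we define a computable critical radius $\rho(v)$. DTW robustness of DRAs over the signature is decidable exactly for $\delta\le\rho(v)$ (Theorem 1).
- **A complete checker up to the frontier.** For $\delta\le\rho(v)$, including equality, every counterexample can be replaced by one of at most exponential length. This holds for arbitrary linear guards and any number of registers. The resulting coNEXP bound is tight (Corollary 1).
- **A dichotomy for polynomial time.** Under the restrictions stated in the abstract, polynomial-time checking extends to additive guards and to multiplicative guards. Unless $\mathrm P=\mathrm{NP}$, it extends to no other signature (Theorem 2). In particular, absolute thresholds and percentage thresholds are each tractable, but their combination is hard.

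**Organisation.** Sec. 2 explains the critical radius on the envelope rule, and Sec. 3 fixes the model. Sec. 4 proves the decidability theorem, and Sec. 5 proves the dichotomy. Sec. 6 discusses earlier work and limitations.

## 2 Motivating Example

Let $P=40x_1-21x_2-21x_3$ and $v=100,\dots,100$. Under DTW, an adversary may insert any number of letters, paying $|x-100|$ for a letter $x$. A very long perturbation therefore consists mostly of letters very near $100$. We ask what an automaton can do with these letters.

*Small radii.* Since $P(100,100,100)\ne0$, the sign of $P$ is constant on three such letters. On one such letter and two stored values, $P$ is a comparison with a fixed threshold. It can relate two such letters only if its remaining argument is near a solution of $P(100,100,z)=0$ or $P(z,100,100)=0$. These solutions are $1900/21$ and $105$.

Storing $105$ costs $5$ and lets the automaton compare $y$ with $200-x$. This reflection has order two, so it cannot be used to count. We will show that long runs can still be shortened in this situation.

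*Large radii.* Storing $z=1900/21$ costs $200/21$. The equation $P(y,x,z)=0$ then reads
$$y-100=\tfrac{21}{40}(x-100).$$
A register holding $100+t(21/40)^s$ now represents the integer $s$. Any finite computation on such integers is almost free when $t$ is small. Two distinct stored values near $105$ would also serve, because two reflections compose to a translation, but together they cost about $10$. The cheapest way to start counting thus costs $200/21\approx9.52$, and this is the critical radius.

## 3 Preliminaries

We write $\mathbb Q^+$ for the set of non-empty rational sequences, and $n$ for the length of $v$. Numbers are encoded in binary unless stated otherwise.

**Signatures.** A *linear form* is an expression $P=\alpha_0+\alpha_1x_1+\dots+\alpha_mx_m$ with rational coefficients and $\alpha_1,\dots,\alpha_m\ne0$. A *signature* $S=(\Gamma,K)$ consists of a finite set $\Gamma$ of linear forms and a finite set $K\subseteq\mathbb Q$ containing $0$.

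The signature is *binary* if every form has at most two variables. For a two-variable form, the equation $P(x,y)=0$ defines an affine bijection $y=f(x)$. These bijections are the *maps* of a binary signature. A *pivot* is the fixed point of a map whose slope is not $\pm1$.

**Register automata.** A $k$-DRA $\mathcal A$ over $S$ has a finite set $Q$ of states, an initial state, final states, and $k$ registers that initially hold $0$. A configuration consists of a state and the register values. Each transition reads a letter $\mathit{curr}$. Its guard is a conjunction of atoms of two kinds, where $\sim\ \in\{<,\le,=,\ne,\ge,>\}$:

- $x-y\sim0$, where $x,y$ are registers, $\mathit{curr}$ or arbitrary rationals;
- $P(x_1,\dots,x_m)\sim0$, where $P\in\Gamma$ and each $x_j$ is a register, $\mathit{curr}$ or an element of $K$.

The transition assigns to each register a register value, $\mathit{curr}$ or an element of $K$. At most one transition is enabled for each configuration and letter. If none is, the automaton moves to a rejecting sink. The *label* of a word records whether its run ends in a final state. The model of [1] is the case $\Gamma=\emptyset$.

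**Robustness.** An *alignment* of $v$ and $w$ is a path of index pairs from $(1,1)$ to $(n,|w|)$ with steps $(1,0)$, $(0,1)$ and $(1,1)$. Its cost is the sum of $|v_i-w_j|$ over its pairs. The DTW distance is the least cost of an alignment. Hamming and Manhattan distance are infinite on words of different lengths, and edit distance has unit costs.

Given a distance $D$ and a rational $\delta>0$, a *witness* is a word $w\in\mathbb Q^+$ with $D(v,w)<\delta$ whose label differs from that of $v$. The automaton is *$\delta$-robust at $v$* if there is no witness.

**Lemma 1 (Bounded search).** *For each of the four distances, the existence of a witness of length at most $L$ can be decided in nondeterministic time polynomial in $L$ and the size of the instance.*

*Proof.* Guess a *pattern*: a length, the sign of the left-hand side of every atom at every step, the sign of every $w_j-v_i$, and an alignment or edit script. The signs determine the transitions, and hence which letter or constant each register holds. The words fitting the pattern are therefore the solutions of a system of linear equations and strict inequalities. On these words the label is constant and the cost is affine. Check the label, add the constraint that the cost is below $\delta$, and use linear programming [5]. ∎

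## 4 Verifying Robustness under Time Warping

We first define the critical radius. Take $P\in\Gamma$ and replace each argument by $x$, by $y$, by a constant from $K$, or by one of the parameter symbols $z_1,z_2,\dots$. If both $x$ and $y$ end up with non-zero coefficients, solving $P=0$ gives
$$y=f(x;z)=\lambda x+\mu(z),$$
where $\lambda\neq0$ and $\mu$ is affine. We call $f$ a *link*.

A *counter* is a pair $(f,g)$ of links, possibly equal, such that $g(f(x;z);z)$ has positive slope in $x$ and is not identically $x$ as a function of $(x,z)$. Here $z$ lists the parameters occurring in $f$ or $g$. If $m$ is the largest arity in $\Gamma$, a counter has at most $2m-4$ parameters. Up to renaming, there are finitely many counters.

For a position $i\le n$ and rational values of the parameters, put
$$\operatorname{price}_i(z)=\sum_t\min_{j\le i}|z_t-v_j|,\qquad
\operatorname{drift}_i(f,g,z)=\max\bigl(|f(v_i;z)-v_i|,\ |g(v_i;z)-v_i|\bigr).$$
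The price is the cost of inserting the parameters into $v$ by position $i$. The *critical radius* is
$$\rho_S(v)=\min\{\operatorname{price}_i(z)\ :\ i\le n,\ (f,g)\text{ is a counter},\ \operatorname{drift}_i(f,g,z)=0\},$$
with $\min\emptyset=\infty$.

**Theorem 1.** *Let $S$ be a signature, $v\in\mathbb Q^+$, and $\delta>0$ rational. Whether a given DRA over $S$ is $\delta$-robust at $v$ under DTW is decidable if and only if $\delta\le\rho_S(v)$. More precisely:*

1. *On inputs $(S,\mathcal A,v,\delta)$ with $\delta\le\rho_S(v)$, robustness is in coNEXP.*
2. *For every fixed $S,v,\delta$ with $\delta>\rho_S(v)$, robustness is undecidable. This holds even for DRAs with at most $2m+2$ registers whose guards use only strict inequalities.*

The proof of part 1 has three steps. We show that an adversary who has budget left over cannot come close to building a counter. We then show that runs can be shortened wherever no counter is close. Finally, we bound the number of letters that escape this shortening. Before starting, we record how to evaluate the radius.

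**Proposition 1.**

1. *The value $\rho_S(v)$ is rational or infinite. It is computable, in polynomial time when $S$ is fixed.*
2. *If $S$ is binary, then $\rho_S(v)=0$ when $v$ contains a pivot, and $\rho_S(v)=\infty$ otherwise.*
3. *Suppose no form in $\Gamma$ vanishes identically when at least two arguments are set to a common variable and the others to constants from $K$. Then $\rho_S(v)>0$ for all $v\in\mathbb Q^n$ outside finitely many hyperplanes.*

*Proof.* (1) A *type* consists of a position $i$, a counter, and an anchor $j_t\le i$ for each parameter. For a fixed type, minimising $\sum_t|z_t-v_{j_t}|$ subject to zero drift is a linear program. There are finitely many types, and polynomially many for fixed $S$. This also shows that the minimum is attained when it is finite.

(2) Links of a binary signature have no parameters, so the radius is $0$ or $\infty$. If $v_i$ is the pivot of $f$, use the counter $(f,f)$. Otherwise, every link fixing $v_i$ is the identity or the reflection about $v_i$, and no two of these form a counter.

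(3) If the radius is $0$, some link whose parameters are letters of $v$ fixes some $v_i$. This is one of finitely many affine equations in $v$. By assumption, each of them fails on some constant sequence. ∎

For the crossover form, the link $y=2x-z$ with $z=v_1$ gives $\rho_S(v)=0$ for every $v$. Together with Proposition 1(2) and Sec. 2, this gives the radii for Example 1, where $K=\{0\}$.

We use the following observation twice.

**(∗)** *Let $I$ be a set of argument positions of a form. Suppose $|I|\ge3$, or two coefficients in $I$ differ in absolute value. Then we can put $y$ in one position of $I$ and $x$ in one or two others so that the resulting slope is not $0$ or $\pm1$.*

If two coefficients differ in absolute value, use those positions. Otherwise, two among any three coefficients are equal. Putting $x$ in both and $y$ in the third gives slope $\pm2$.

### 4.1 Short Witnesses up to the Critical Radius

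**Lemma 2 (Margin).** *If $\delta\le\rho_S(v)$, there is a computable $\Lambda>0$, at most exponential in the size of $(S,v,\delta)$, such that*
$$\operatorname{price}_i(z)+\Lambda\cdot\operatorname{drift}_i(f,g,z)\ \ge\ \delta \tag{1}$$
*for all positions $i$, counters $(f,g)$ and parameter values $z$.*

*Proof.* Fix a type. Let $\Pi$ be the set of pairs $(\eta,p)$ such that some $z$ has drift at most $\eta$ and $\sum_t|z_t-v_{j_t}|\le p$. This set is upward closed and lies in the non-negative quadrant. It is the projection of a polyhedron with a description of polynomial size. Hence it is the upward closure of the convex hull of finitely many vertices, each of polynomial bit length [5].

Let $\eta_0$ be the least positive first coordinate of a vertex, over all types, or $1$ if there is none. Put $\Lambda=\delta/\eta_0$. A vertex with $\eta=0$ has $p\ge\rho_S(v)\ge\delta$. Every other vertex has $\Lambda\eta\ge\delta$. Thus $p+\Lambda\eta\ge\delta$ throughout each $\Pi$. Choosing the anchors nearest to the given parameters yields (1). ∎

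Let $\kappa$ be the maximum of $\sum_{j\ge1}|\alpha_j|\big/\min_{j\ge1}|\alpha_j|$ over the forms in $\Gamma$, with $\kappa=1$ if $\Gamma=\emptyset$.

**Lemma 3 (Shortening a run).** *For every $k$-DRA $\mathcal A$ over $S$, there is a computable $M$ with the property below. It is at most exponential in the size of $(S,\mathcal A)$, and polynomial in $|\mathcal A|$ when $S$ and $k$ are fixed.*

*Let a word $u$ with letters in $J=[a-\theta,a+\theta]$ lead from configuration $c$ to configuration $c'$. Let $Z$ consist of $K$ and the register values of $c$. Call an affine map* close *if it is a link with parameter values in $Z\cup\{a\}$ and moves $a$ by at most $\kappa\theta$. Suppose that, for all close $f$ and $g$, the map $g\circ f$ is decreasing or the identity.*

*Then, for every $\epsilon>0$, some word $u'$ of length less than $M$ leads from $c$ to $c'$ and satisfies*
$$\sum_j|u'_j-a|\le\sum_j|u_j-a|+\epsilon .$$

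*Proof.* For a close $f$, the map $f\circ f$ is increasing, so it is the identity. Thus $f$ is the identity or a reflection $x\mapsto b-x$. Two distinct reflections compose to a non-zero translation. Hence there is at most one close reflection, which we call $\sigma$. If there is none, all mentions of $\sigma$ below are to be ignored.

*Symmetries.* Form a finite set $F$ from the following values:

- the elements of $Z$, the register values of $c'$, and the constants of $\mathcal A$;
- the points $a$ and $a\pm\theta$, and the fixed point of $\sigma$;
- the root of each form in $\Gamma$ after all arguments but one are set to elements of $Z$.

Close $F$ under $\sigma$. Let $G$ be the group of increasing bijections of $\mathbb Q$ that fix $F$ pointwise and commute with $\sigma$. Every $\pi\in G$ maps $J$ onto itself.

We claim that $\pi$ preserves every atom when registers and letters take values in $Z\cup J$. This is clear for order atoms. For an atom $P(t_1,\dots,t_m)\sim0$, let $I=\{j:t_j\notin Z\}$. The arguments outside $I$ are fixed by $\pi$. If $I$ is empty, there is nothing to prove. If $|I|=1$, the atom is a comparison with a point of $F$.

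Suppose $|I|\ge2$, and let $e$ be the value of $P$ when all arguments in $I$ are replaced by $a$. If $|e|>\theta\sum_{j\in I}|\alpha_j|$, the sign of $P$ is constant as these arguments range over $J$.

Otherwise, consider a link that puts $y$ in one position $j\in I$, puts $x$ or $a$ in the other positions of $I$, and keeps the remaining arguments. It moves $a$ by $|e|/|\alpha_j|\le\kappa\theta$, so it is close. Close maps have slope $\pm1$, so (∗) forces $I=\{j,j'\}$. The atom therefore compares $t_j$ with $t_{j'}$ or with $\sigma(t_{j'})$. Both comparisons are preserved by $\pi$, which proves the claim.

Assignments only copy values, so $\pi$ maps runs over $Z\cup J$ to runs. It also fixes $c$ and $c'$.

*Moving the letters towards $F$.* Call an open interval between consecutive points of $F$ a *cell*. Each letter of $u$ lies in $F$ or in a cell. The reflection $\sigma$ pairs up the cells, and it fixes none because its fixed point is in $F$. Choose one cell from each pair. On the chosen cells, an element of $G$ may act by arbitrary increasing bijections.

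In a chosen cell $(p,q)$, list the distinct values that are letters of $u$ or $\sigma$-images of letters. As $\pi$ ranges over $G$, their images range over all rational tuples $p<y_1<\dots<y_s<q$, independently for different cells. Since $a\in F$, the cost $\sum_j|\pi(u_j)-a|$ is an affine function of these coordinates.

The closure of the parameter space is a product of simplices. The cost is minimised at a vertex, where every coordinate is an endpoint of its cell. So there are points $b_j\in F$ with
$$\sum_j|b_j-a|\le\sum_j|u_j-a|,$$
such that for every $\zeta>0$ some $\pi\in G$ has $|\pi(u_j)-b_j|<\zeta$ for all $j$. Fix a rational $\zeta>0$ and replace $u$ by $\pi(u)$.

*Removing loops.* The set $F'=F+\{-\zeta,0,\zeta\}$ is invariant under $\sigma$. Let $G'\subseteq G$ fix $F'$ pointwise. Call two configurations of the run *similar* if they have the same state, and their register values and the $\sigma$-images of those values are ordered in the same way, among themselves and relative to $F'$.

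Piecewise linear interpolation gives an element of $G'$ mapping any configuration to any similar one. The number of similarity classes is at most $(|Q|+1)(6|F|+4k)^{2k}$. Moreover,
$$|F|=O\bigl(|\mathcal A|+k+|K|+m|\Gamma|(k+|K|)^{m-1}\bigr).$$
This gives a bound $M$ of the required size, independent of $u$ and $\zeta$.

Suppose the configurations after $s$ and $t$ letters are similar, where $s<t$. Take $\pi\in G'$ mapping the later one to the earlier one. Delete letters $s+1,\dots,t$ and apply $\pi$ to all subsequent letters. The new word still leads from $c$ to $c'$. Each surviving letter stays within $\zeta$ of its point $b_j$, because $\pi$ fixes $b_j\pm\zeta$.

Repeating this leaves fewer than $M$ letters, of total cost at most $\sum_j|b_j-a|+M\zeta$. Choose $\zeta\le\epsilon/M$. ∎

To apply Lemma 3 we must choose $\theta$. A fixed value need not work when $\delta=\rho_S(v)$, since the adversary can then buy parameters arbitrarily near critical ones. We therefore let $\theta$ depend on how the witness spends its budget.

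**Lemma 4 (Short witnesses).** *Suppose $\Lambda>0$ satisfies (1). If $\mathcal A$ has a DTW witness, it has one of length at most $(M+1)(2n+k+\kappa\Lambda)$.*

*Proof.* Fix a witness $w$ and an alignment of cost below $\delta$. The *charge* of $w_j$ is the sum of $|v_i-w_j|$ over the positions $i$ aligned with $j$. Let $T$ be the sum of the $k$ largest charges, and $R$ the sum of the others. Then $T+R<\delta$. Put
$$\theta=R/(\kappa\Lambda).$$

Call a letter *special* if its charge exceeds $\theta$ or it is aligned with several positions of $v$. At most $k+\kappa\Lambda$ letters are of the first kind, also when $R=0$. Fewer than $n$ are of the second kind.

Split the other letters into maximal blocks of consecutive letters aligned with the same position of $v$. Consecutive blocks are separated by a special letter or by a change of position. Hence there are at most $2n+k+\kappa\Lambda$ blocks.

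Consider a block aligned with position $i$, and let $a=v_i$. Let $c$ be the configuration after its first letter, and let $u$ be the rest of the block. We verify the hypothesis of Lemma 3.

Suppose that $f$ and $g$ are close, and that $g\circ f$ is increasing and not the identity. Use one parameter symbol for each distinct value outside $K$ occurring in them. This turns $(f,g)$ into a counter with drift at most $\kappa\theta=R/\Lambda$.

The value $a$ has price $0$. The other parameters are at most $k$ distinct register values. They come from distinct letters already read, each aligned with some position $j\le i$. The total price is therefore at most $T$. Now (1) gives $T+R\ge\delta$, a contradiction.

So each block can be shortened to at most $M$ letters, with an arbitrarily small increase in cost. The configurations at its ends are unchanged, so all blocks can be replaced simultaneously and the label is preserved. Each block keeps its first letter, so aligning the new block with position $i$ gives a valid alignment. For small enough increases, its cost stays below $\delta$. Adding the special letters gives the length bound. ∎

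### 4.2 Undecidability beyond the Critical Radius

**Lemma 5 (Simulating a counter machine).** *Suppose $\rho_S(v)<\infty$. From a two-counter machine $\mathcal M$ one can construct a DRA over $S$, with at most $2m+2$ registers and strict guards, that rejects $v$ and has the following properties. If $\mathcal M$ does not halt, the DRA accepts nothing. If $\mathcal M$ halts, the DRA has a DTW witness at $v$ for every $\delta>\rho_S(v)$.*

*Proof.* Fix a type and parameter values $z^*$ attaining $\rho_S(v)$. Let $i$ be its position, $(f,g)$ its counter, and $a=v_i$. Write $h=g\circ f$, suppressing the parameters. The intended input is
$$v_1\,Z_1\ v_2\,Z_2\cdots v_i\,Z_i\ \ u\ \ v_{i+1}\cdots v_n,$$
where $Z_j$ lists the parameters anchored at $j$, and $u$ describes a computation.

*The automaton.* It counts positions and stores the letters in the places $Z_j$ as $z$, without testing them. It then idles for $n$ steps, which ensures that $v$ is rejected. Next it reads and stores a value $x_0$.

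A machine counter with value $s\ge0$ is represented by two registers, holding the ends of an open interval that contains $h^s(x_0)$. To apply a link or its inverse to an interval, the automaton reads two letters. It checks that they lie strictly below and strictly above the image of the old interval, and stores them in place of the old ends. Each check is one strict atom, whose direction is determined by the coefficients of the link. An increment applies $f$ and then $g$. A decrement applies $g^{-1}$ and then $f^{-1}$.

To initialise, the automaton reads an interval around $x_0$, increments it, and stores the lower end as $x_1$. It checks that $x_0<x_1$. Then it reads two fresh intervals around $x_0$, one for each machine counter.

A zero test on an interval $(l,r)$ answers "positive" if $l>x_0$. It answers "zero" if $l<x_0$ and $r<x_1$, and rejects otherwise. Steps that only test registers consume an unconstrained letter. Once $\mathcal M$ halts, the automaton accepts every continuation. It needs six registers besides the parameters.

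*Soundness.* Initialisation guarantees $x_0<x_1<h(x_0)$. Since $h$ is increasing, $h^s(x_0)>x_1$ for every $s\ge1$. Each answer of a zero test is therefore correct, whatever values were read. So acceptance implies that $\mathcal M$ halts.

*Cost.* Suppose $\mathcal M$ halts. The affine function $h(x;z)-x$ vanishes at $(a,z^*)$ but is not identically zero. Hence it is positive at rational points $(x_0,z)$ arbitrarily near $(a,z^*)$. At any such point, sufficiently narrow intervals make all tests of the finite computation succeed.

The exact values enclosed by these intervals are a fixed finite list of affine functions of $(x_0,z)$. All of them equal $a$ at $(a,z^*)$, because the drift there is zero. Use the letter $a$ in all idle and test steps, and align $u$ with $v_i$ and each $Z_j$ with $v_j$. As $(x_0,z)$ tends to $(a,z^*)$ and the intervals shrink, the cost tends to $\rho_S(v)$. ∎

*Proof of Theorem 1.* If $\delta\le\rho_S(v)$, Lemmas 2 and 4 give an exponential bound on the length of a shortest witness. Lemma 1 then places non-robustness in NEXP. If $\delta>\rho_S(v)$, Lemma 5 reduces the halting problem for two-counter machines [4] to non-robustness. ∎

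*Remark 1.* Approximating the radius does not help beyond the frontier. By Lemma 5, no algorithm distinguishes automata that are robust at every radius from those that fail at every radius above $\rho_S(v)$.

## 5 Verifying Robustness in Polynomial Time

A signature is *additive* if it is binary and all its maps have slope $\pm1$. It is *multiplicative* if it is binary and its maps have a common fixed point. Tests such as $y>x+3$ are additive, and tests such as $y>1.05x$ are multiplicative.

A *bounded instance* consists of $\mathcal A$, $v$, $\delta$ and an integer $B\ge\delta$ written in unary. For DTW, we also require every letter of $v$ to be at distance at least $1/B$ from every pivot.

**Theorem 2.** *Fix a signature $S$. Let $D$ be Hamming, Manhattan or edit distance, or, if $S$ is binary, DTW. On bounded instances:*

1. *If $S$ is additive or multiplicative, robustness of $k$-DRAs over $S$ is decidable in polynomial time for every fixed $k$. A witness, if one exists, can be constructed in polynomial time.*
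2. *Otherwise, robustness is in coNP, and it is coNP-complete for some fixed DRA over $S$.*

The two cases differ in how many affine maps arise by composing guards. In the first case this number grows polynomially, which leaves few values for a witness to use. In the second, compositions can encode a stack.

### 5.1 Additive and Multiplicative Guards

We handle strict guards in the ordered field $\mathbb Q(\varepsilon)$, where $\varepsilon$ is a positive infinitesimal. Runs, distances and witnesses are defined over this field as they are over $\mathbb Q$.

**Lemma 6 (Few values suffice).** *Fix an additive or multiplicative signature. From $\mathcal A$, $v$ and a unary integer $L$, one can compute in polynomial time a set $V\subseteq\mathbb Q(\varepsilon)$ with the following property. If there is a rational witness of length at most $L$, there is a witness with all letters in $V$.*

*Proof.* In the additive case, put $o=0$ and $\tau(x)=x+\varepsilon$. In the multiplicative case, let $o$ be a common fixed point and put $\tau(x)=o+(1+\varepsilon)(x-o)$. Let $\mathcal H$ be the set of compositions of at most $2L$ factors, each of which is a map of $S$, the map $\tau$, or an inverse of one of these.

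An element of $\mathcal H$ is determined by a sign and by $|\Gamma|+1$ integers of absolute value at most $2L$. These integers are the multiplicities of the offsets in the additive case, and the exponents of the slopes in the multiplicative case. So $\mathcal H$ has polynomial size.

Let $C$ contain $o$, the letters of $v$, the constants of $\mathcal A$ and the roots of the one-variable forms. Include also $K$ and its images under the maps of $S$ and their inverses. Let $C'$ consist of $C+\{-\varepsilon,0,\varepsilon\}$ and the fixed points of the non-identity elements of $\mathcal H$. Put
$$V=\{h(b):h\in\mathcal H,\ b\in C'\}.$$
After multiplication by $(1+\varepsilon)^{2L}$, all elements of $V$ are polynomials in $\varepsilon$ of polynomial size.

*A closed system.* Fix a rational witness $w$, its pattern as in Lemma 1, and the sign of every $w_j-o$. Each non-constant condition compares a letter with an element of $C$, or compares $w_j$ with $f(w_{j'})$, where $f$ is the identity or a map of $S$. In the latter conditions, replace letters equal to $o$ by that constant.

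Now tighten the strict inequalities. Replace $w_j>b$ by $w_j\ge b+\varepsilon$. Replace $w_j>f(w_{j'})$ by $w_j\ge\tau^{\pm1}(f(w_{j'}))$, choosing the exponent that increases the right-hand side. This choice depends only on $f$ and the prescribed sign of $w_{j'}-o$. Treat $<$ symmetrically.

The tightened system implies the original one. It is satisfied by $w$, since $w$ is rational and $\varepsilon$ is infinitesimal. Its solution set contains no line, because every variable has a prescribed sign relative to $o$. The cost is affine and non-negative on it. By linear programming over an ordered field, the cost is minimised at a vertex $w'$, which is again a witness.

*The vertex.* Form the graph of two-variable constraints that are tight at $w'$, allowing loops and parallel edges. Consider a connected component. Suppose none of its variables is tight against a constant, and all its cycles compose to the identity. We could then vary one variable and propagate the change along a spanning tree, preserving all tight constraints. This is impossible at a vertex.

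So each component contains a variable that equals a constant of the system or is fixed by a non-identity cycle. Its value lies in $C'$. Every other variable of the component is joined to it by at most $L$ edges, each contributing at most two factors. All letters of $w'$ thus lie in $V$. ∎

### 5.2 All Other Guards

**Lemma 7 (Hardness).** *Let $S$ be neither additive nor multiplicative, and let $D$ be as in Theorem 2. For some fixed DRA over $S$, non-robustness on bounded instances is NP-hard.*

*Proof.* An automaton applies a link or its inverse to a register by reading the resulting value and checking one equality. We first obtain a map of slope other than $\pm1$ and a non-zero translation.

If $S$ is binary, some map $f$ has slope other than $\pm1$, and some map $g$ moves its fixed point. Then $gfg^{-1}$ and $f$ have the same slope and different fixed points. Hence $gfg^{-1}f^{-1}$ is a non-zero translation.

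If some form has at least three variables, (∗) gives the required slope, with $0$ in the unused positions. Putting $x,y,z$ in three positions and $0$ elsewhere gives a link $f(x;z)$ for which $f(\cdot\,;1)\circ f(\cdot\,;0)^{-1}$ is a non-zero translation. The automaton obtains $1$, or any other rational, by reading a letter and testing it for equality.

*Stacks.* In a suitable increasing affine coordinate $\xi$, we can now apply $\xi\mapsto\xi+1$, a map $\xi\mapsto\beta\xi$ with $\beta\ge5$, and their inverses. Encode the empty stack by $\xi=0$, and push a bit $d$ by
$$\xi\mapsto(\xi+2d+1)/\beta .$$
Codes lie in $[0,1)$. Those with top bit $0$ lie in $[1/\beta,2/\beta)$, and those with top bit $1$ lie in $[3/\beta,4/\beta)$. So the automaton can push, pop and inspect a stack using a bounded number of letters.

Fix a nondeterministic Turing machine for an NP-complete language $X$. Two stacks simulate its tape, and reading a letter $0$ or $1$ resolves a choice. This gives a DRA fragment, the *verifier*. Started with the code of a string $s$ in a register, it can reach its exit if and only if $s\in X$. In that case it can do so on at most $T$ letters, where $T$ is linear in the time bound of the machine. All letters used by the verifier and by stack operations on codes lie in a fixed interval $[-H,H]$.

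It remains to supply $s$ in a way that the adversary cannot alter.

*Hamming and edit distance.* Let $\#$ be a rational outside the range of codes. The automaton accepts the words
$$y\ \#\,t_1\ \#\,t_2\cdots\#\,t_r\ y\cdots y$$
in which $t_1\cdots t_r$ takes the verifier from the register value $y$ to its exit.

Let $x$ be the code of $s$. Put $\delta=2T+1$, $n=2\delta$ and $v=x^n$. The word $v$ is rejected. If $s\in X$, changing at most $2T$ letters gives an accepted word.

Conversely, let $w$ be accepted. If $y=x$, then $s\in X$. Otherwise at most half the letters of $w$ equal $x$. Its edit distance from $v$ is then at least $\max(n,|w|)-|w|/2\ge\delta$, and so is its Hamming distance.

*Manhattan distance and DTW.* Fix a padding value $b$, which in the binary case is not a pivot. Enlarge $H$ so that $b$, $b+1$ and all pivots lie in $[-H,H]$. Call letters in this interval *small*. The automaton proceeds as follows.

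1. It stores its first two letters as $r_+$ and $r_-$, and checks that $r_-<0$.
2. It reads $b+1$ and initialises its other registers, using small letters.
3. It reads any number of bits. A letter above both $r_+$ and $H$ means $1$, and a letter below both $r_-$ and $-H$ means $0$. Each is followed by the small letters that push the bit.
4. It reads $b$, runs the verifier, and accepts after any number of further copies of $b$.

Construct $v$ from the word that pushes $s$ in this way. Start with $E,-E$, use $\pm2E$ for the bits, replace every small letter by $b$, and end with $T+1$ further copies of $b$. The length $n$ does not depend on $E$. Put $\delta=2Hn+1$ and $E=2\delta+H$.

The word $v$ is rejected, since its third letter is not $b+1$. If $s\in X$, filling in the small letters gives an accepted word at Manhattan distance, and hence DTW distance, at most $2Hn$.

Conversely, let an accepted word $w$ have an alignment with $v$ of cost below $\delta$. Then $w_1>\delta+H$. The letter $w_1$ cannot be aligned with $v_2$, and the negative letter $w_2$ cannot be aligned with $v_1$. So $w_2$ is aligned with $v_2$, and $w_2<-\delta-H$.

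Every letter of either word is therefore small, above $\delta+H$, or below $-\delta-H$. Aligned letters belong to the same class. Hence the two words have the same sequence of classes after adjacent repetitions are merged. Bit letters are surrounded by small letters in both words, so $w$ pushes exactly $s$. Thus $s\in X$.

In both reductions $\delta$ is polynomially bounded. In the second, the letters of $v$ also keep a fixed distance from the pivots. So the instances are bounded. ∎

*Proof of Theorem 2.* We first bound the length of a shortest witness by a polynomial $L$. For Hamming, Manhattan and edit distance, take $L=n+B$.

For DTW, the signature is binary. Every counter then contains a map of slope other than $\pm1$, a non-zero translation, or two distinct reflections. In each case its drift at a letter of $v$ is at least $c_S/B$, for a constant $c_S>0$. Thus (1) holds with $\Lambda=B^2/c_S$, and Lemma 4 gives a polynomial $L$ for fixed $k$.

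For DTW, membership in coNP in part 2 is accordingly meant for a fixed number of registers, as in part 1. For the other distances it holds for any number. It follows from Lemma 1, and Lemma 7 gives hardness.

For part 1, compute $V$ by Lemma 6. Form the graph whose vertices record a configuration over $V$, a position in $v$, and the last letter read. Its edges are the alignment or edit steps, with their non-negative costs. The graph has polynomial size for fixed $k$, so a shortest-path computation decides whether there is a witness over $V$.

The pattern of such a witness, together with the cost bound, is a finite linear system with rational coefficients. Replacing $\varepsilon$ by a sufficiently small positive rational shows that it has a rational solution. Linear programming finds one in polynomial time. ∎

The same construction shows that the upper bound of Theorem 1 is optimal.

**Corollary 1.** *DTW robustness on inputs with $\delta\le\rho_S(v)$ is coNEXP-complete. Hardness holds for a fixed automaton over any binary signature that is neither additive nor multiplicative.*

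*Proof.* In the second reduction of Lemma 7, take $X$ to be NEXP-complete. Keep the values of $\delta$ and $E$, which have polynomially many bits, but replace the final $T+1$ copies of $b$ in $v$ by one copy. Under DTW, the whole computation can be aligned with that letter, so the proof is unchanged. No letter of $v$ is a pivot, so $\rho_S(v)=\infty$. ∎

## 6 Related Work and Conclusion

The closest result is Theorem 1 of Hong et al. [1]. It gives polynomial-time checking for order guards, a fixed number of registers, and any fixed cost automaton with non-negative affine updates. That generality in the cost cannot survive arithmetic guards, since the zero cost turns robustness at a rejected word into emptiness. Their use of polytope vertices and infinitesimal offsets underlies Lemma 6 and one step of Lemma 3. The corner-point abstraction of priced timed automata [9] is a similar device. Chen et al. [6] study register automata with linear arithmetic in their updates. Liu et al. [12] certify anomaly detectors under DTW for a given sequence length and warping window.

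That a resource bound can restore decidability is known from hybrid systems. Brihaye et al. [7] decide time-bounded reachability for rectangular automata with non-negative rates by shortening runs, and prove undecidability for richer classes. In our setting, decidability also depends on the numerical value of the bound. Shortening runs by automorphisms is standard for register automata [2, 3]. The interval encoding in Lemma 5 follows the idea of robust undecidability due to Henzinger and Raskin [8]. The analysis of cycles in two-variable constraints goes back to Shostak [10], and the stack encoding is that of Siegelmann and Sontag [11].

In summary, for every linear signature a computable radius separates decidable from undecidable DTW robustness. It is the least cost at which an adversary can make registers count near a letter of the input. On bounded instances with a fixed number of registers, polynomial-time checking extends to additive and multiplicative signatures and, unless $\mathrm P=\mathrm{NP}$, to no others.

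The critical radius concerns the class of all automata over a signature, so a particular automaton may remain easy to verify beyond it. Our lower bounds use several registers, and we have not determined how few suffice. Vector-valued letters, squared alignment costs and non-linear guards are not covered. We have not implemented the algorithms.
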